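# Pricing Strategic Buyers with an Unknown Cost Function: Logarithmic Regret from Price-Neutral Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When buyers can alter the features on which a personalized price is based, the seller must learn how they respond. Existing policies pay for this knowledge by suspending personalization until enough true features have been collected. They assume a quadratic manipulation cost and, when its matrix is unknown, use returning buyers to reach $O(\sqrt T)$ regret. We ask whether the seller can instead run experiments that change what buyers report but not what they pay. We show that she can, if she publishes the tariff that she actually applies. For every smooth strongly convex cost, a whole family of tariffs charges each best-responding buyer the same price. Randomizing within an estimated family reveals the relevant part of the cost at the parametric rate. The resulting policy has $O(\log T)$ regret against a clairvoyant who sees the true features. It needs no parametric model of the cost, no truthful report, no returning buyer and no density for the features. A matching lower bound shows that the minimax regret is $\Theta(\log T)$, the same order as with truthful buyers.

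## 1 Introduction

Lenders, insurers and retailers quote prices that depend on what they see of a customer, and customers can change what is seen. An applicant may rearrange his accounts before asking for a loan. This takes effort and lowers the quote, but does not change what the loan is worth to him. A seller who wants to price on true features must learn how far the reports have moved.

Liu, Yang, Wang and Sun (2025) posed this as an online learning problem with a quadratic manipulation cost. Their seller obtains true features by announcing periods in which the price is random. When the cost matrix is unknown, she compares the reports of buyers who visit both inside and outside such periods. Every truthful report costs revenue, and their regret bound over $T$ periods is $O(\sqrt T)$.

Must information about manipulation be bought with revenue? Consider a buyer with a scalar feature $s$, who pays $(u-s)^2/2$ to report $u$. Suppose that the seller would like to charge $s/2$, and publishes
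$$P_K(u)=u/2+1/4+K\exp(2u),\qquad K\ge0 .$$
The buyer's report solves $u+P_K'(u)=s$, and substitution gives $P_K(u)=s/2$ for every $K$. Varying $K$ thus moves every report and no price. We call this a *price-neutral experiment*.

The example uses the true cost, which is the very object to be learned. We show that this circle can be broken. Experiments built from a rough estimate are nearly neutral, and they return an estimate good enough to build better ones.

### 1.1 Our Contribution

We keep the linear valuations, the binary feedback, the buyers' objective and the clairvoyant benchmark of Liu et al. (2025). We make two changes.

- The cost is an arbitrary unknown smooth strongly convex function of the change in features.
- The seller publishes a tariff of her choice and is bound by it. In their protocol, buyers respond to the clairvoyant pricing rule, while the seller charges a corrected price.

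We first construct price-neutral families for all such costs (Theorem 1). We then estimate the buyers' response curve from $n$ anonymous reports with mean squared error $O(1/n)$ (Lemma 2). This curve is only known to be bi-Lipschitz, a class on which ordinary nonparametric regression has error of order $n^{-2/3}$.

The main difficulty is that each new estimate changes the tariffs and pushes buyers towards parts of the curve that have barely been observed. We prove that this feedback is a contraction (Lemma 3). The outcome is $O(\log T)$ regret (Theorem 2), which is optimal (Theorem 3).

The experiments are free for the seller but not for the buyers. A buyer's spending on manipulation is bounded uniformly in $T$, but it can be much larger than under the clairvoyant rule. As in Liu et al. (2025), this spending is sunk and does not affect the purchase decision.

### 1.2 Related Literature

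#### 1.2.1 Contextual Dynamic Pricing

With truthful buyers and a known noise distribution, logarithmic regret is attainable (Javanmard and Nazerzadeh, 2019; Xu and Wang, 2021). With manipulated continuous features, the best bound we know is the $O(\sqrt T)$ of Liu et al. (2025). Their $\Omega(\sqrt T)$ argument lets the scale of the noise be unknown. It therefore does not apply when the noise distribution is known, as it is here and in their upper bounds.

Liu and Sun (2025) study the misreporting of a group label under fairness constraints. Zou, Li and Zheng (2026) allow verified features, sparsity and unknown noise, and keep the quadratic cost. Both use exploration phases that induce truthful reports.

#### 1.2.2 Learning Strategic Responses

In the literature following Hardt et al. (2016), Björkegren et al. (2020) and Shavit et al. (2020) learn responses to quadratic costs by varying linear rules. Our short probing phase uses the same device. D'Haultfœuille and Février (2020) use changes of contract to identify costs. Bracale et al. (2025) align report distributions by optimal transport, and prove a squared error of $O(n^{-2/d})$ within a parametric class. We also compare distributions across rules, but we choose rules that all produce the same prices.

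#### 1.2.3 Signaling and Transformation Models

It is classical that separating schedules solve a differential equation and so come in one-parameter families (Spence, 1974; Riley, 1979). We use this multiplicity as a source of exploration.

Our estimation problem resembles a transformation model, for which root-$n$ estimators are due to Horowitz (1996), Ye and Duan (1997) and Chen (2002). Averaging over a random threshold is the special regressor idea of Lewbel (2000). We need a finite-sample bound that includes the tails and assumes no smoothness of the feature distribution, and we prove one directly. Our valuation update is a step of GLM-tron type (Kakade et al., 2011).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb I(\cdot)$ for an indicator, and $u_+=\max(u,0)$. For a random vector $Y$, let $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. A function *has slopes in* an interval if all its difference quotients lie there. The letter $C$ denotes positive constants that depend only on $\lambda,\Lambda,R,Q,\nu$ and $F$, which are introduced in Section 2.

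### 1.4 Paper Organization

Section 2 states the model. Section 3 constructs the tariffs, Section 4 gives the policy, and Section 5 bounds its regret. All proofs are in the supplementary materials. The paper is theoretical and reports no numerical experiments.

## 2 Problem Setting

In period $t$, a buyer arrives with true features $x_t^0\in\mathbb R^d$, drawn i.i.d. from an unknown distribution with mean $\mu$. Put $X_t=x_t^0-\mu$ and $\mathbf X_t=(1,X_t)$. His valuation is
$$v_t=\theta_0^\top\mathbf X_t+z_t,\qquad\theta_0=(a_0,\beta_0),$$
where $\theta_0$ is unknown. Centering only reparametrizes the intercept. The noises $z_t$ are i.i.d. with distribution function $F$ and are independent of the features.

### 2.1 Clairvoyant Policy and Performance Metric

A price $p$ earns $\mathrm{rev}(p,m)=p[1-F(p-m)]$ in expectation from a buyer with $\theta_0^\top\mathbf X_t=m$. Let $g(m)$ be the maximizing price. The clairvoyant charges $p_t^*=g(\theta_0^\top\mathbf X_t)$. A policy that charges $p_t$ has
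$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E\big[\mathrm{rev}(p_t^*,\theta_0^\top\mathbf X_t)-\mathrm{rev}(p_t,\theta_0^\top\mathbf X_t)\big].$$

### 2.2 Feature Manipulation

Each period starts with the seller publishing a tariff $P_t:\mathbb R^d\to\mathbb R$. She may choose it at random, but the buyer sees the realized tariff. He reports
$$x_t\in\arg\min_x\{P_t(x)+\Psi(x-x_t^0)\},$$
where $\Psi$ is the manipulation cost. Any tariff for which the minimum is attained is allowed, and ties are broken by a fixed rule. The price is $p_t=P_t(x_t)$. The seller observes only $x_t$ and $y_t=\mathbb I(v_t\ge p_t)$.

**Assumption 1.** The cost $\Psi$ is nonnegative, vanishes at $0$, is $\lambda$-strongly convex and has a $\Lambda$-Lipschitz gradient.

**Assumption 2.** We have $\|x_t^0\|\le R/2$, $\|\theta_0\|\le Q$ and $\mathrm{Cov}(x_t^0)\succeq\nu I$, where $0<\nu\le1$.

**Assumption 3.** $F$ has a positive, continuously differentiable density $f$ on $\mathbb R$, and $1-F$ is log-concave.

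The seller knows $F$ and the constants $\lambda,\Lambda,R,Q,\nu$, but not $\Psi$. Assumption 1 covers every quadratic cost $\delta^\top A\delta/2$ with $\lambda I\preceq A\preceq\Lambda I$. Assumption 2 allows discrete features, and Assumption 3 covers normal and logistic noise.

Let $D(y)=\arg\max_q\{y^\top q-\Psi(-q)\}$, so that $D(0)=0$. The conjugate of a $\lambda$-strongly convex function with $\Lambda$-Lipschitz gradient is $\Lambda^{-1}$-strongly convex with $\lambda^{-1}$-Lipschitz gradient (Rockafellar and Wets, 1998, Proposition 12.60). Hence
$$\|D(y)-D(y')\|\le\frac{\|y-y'\|}{\lambda},\qquad(y-y')^\top[D(y)-D(y')]\ge\frac{\|y-y'\|^2}{\Lambda}.\tag{1}$$
Under a convex differentiable tariff $P$, the report is the unique solution of the first-order condition
$$x=x^0-D(\nabla P(x)).\tag{2}$$

## 3 Price-Neutral Tariffs

Fix the constants
$$\ell=Q+1,\quad L=3R,\quad w_-=\max\{12\ell\Lambda/\lambda,\ 4\Lambda L\},\quad w_\circ=w_-+2\Lambda L,\quad w_+=w_-+4\Lambda L .$$
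Our tariffs depend on a single index $e^\top x$, where $e$ is a unit vector. Their slopes lie in $J=[w_-,w_+]$, an interval of length $|J|=4\Lambda L\le w_-$. For $w\in J$, define
$$\bar x_e(w)=\mu-D(we),\qquad c_e=e^\top\bar x_e(w_\circ),\qquad N_e(w)=c_e-e^\top\bar x_e(w).$$
Here $\bar x_e(w)$ is the mean report under a linear tariff of slope $w$. The *response curve* $N_e(w)$ measures how much further a buyer lowers his index at slope $w$ than at slope $w_\circ$. By (1), it belongs to
$$\mathcal N=\{N:J\to\mathbb R\ :\ N(w_\circ)=0,\ N\text{ has slopes in }[1/\Lambda,1/\lambda]\}.$$

**Definition 1.** A *design* $\mathcal D=(e,c,h,\hat N)$ consists of a unit vector $e$, a number $c$, a positive, strictly increasing, $\ell$-Lipschitz function $h$ on $\mathbb R$, and a curve $\hat N\in\mathcal N$. Its *offset* is $\zeta=c_e-c$. The design is *admissible* if $|\zeta|\le2R$.

The seller wants to charge $h(e^\top X)$, and $(c,\hat N)$ is her estimate of $(c_e,N_e)$. She describes a tariff by the position $r(w)$ at which its slope equals $w$. A buyer reporting there appears to have index $r(w)+\hat N(w)$, so the price there should be $h(r(w)+\hat N(w))$. Since the slope is $w$, this forces $dh=w\,dr$. The initial condition remains free.

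**Lemma 1.** For every design and every $\xi\in[-L,L]$, there is a unique continuous nondecreasing function $r_\xi$ on $J$ with
$$r_\xi(w)=\xi+\int_{w_\circ}^w\frac1\omega\,d\,h\big(r_\xi(\omega)+\hat N(\omega)\big).\tag{3}$$
It has slopes in $(0,1/\lambda]$ as a function of $w$, and slopes in $[1/2,2]$ as a function of $\xi$.

In particular, $|r_\xi+N|\le\bar\sigma:=L+|J|/\lambda$ on $J$ for every $N\in\mathcal N$. Extend $r_\xi^{-1}$ to $\mathbb R$ by the value $w_-$ on the left and $w_+$ on the right. The tariffs of the design are the convex differentiable functions
$$P_\xi(x)=h(\xi)+\int_\xi^{e^\top x-c}r_\xi^{-1}(u)\,du,\qquad\xi\in[-L,L].\tag{4}$$

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\mathcal D$ be admissible. For a buyer with centered features $X$, put $S=e^\top X+\zeta$.

(i) The equation $r_\xi(W)+N_e(W)=S$ has a unique solution $W\in J$. Under $P_\xi$ the buyer reports $x=X+\bar x_e(W)$, and $e^\top x-c=r_\xi(W)$. Hence the seller can compute $W$ from the report.

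(ii) The buyer is charged
$$P_\xi(x)=h\big(e^\top X+\zeta+(\hat N-N_e)(W)\big).\tag{5}$$

(iii) Let $\xi$ be uniform on $[-L,L]$ and independent of $X$. Given $X$, the slope $W$ is supported on the interval
$$I(X)=\{w\in J:\ r_{-L}(w)+N_e(w)\le S\le r_L(w)+N_e(w)\},$$
which contains $w_\circ$. On this interval it has a density between $1/|J|$ and $2/(\lambda L)$.

If $c=c_e$ and $\hat N=N_e$, every buyer pays $h(e^\top X)$ whatever $\xi$ is drawn, while his report moves with $\xi$. In particular, when $\beta_0\ne0$ and $g$ is strictly increasing, the choices $e=\beta_0/\|\beta_0\|$ and $h(\sigma)=g(a_0+\|\beta_0\|\sigma)$ give a continuum of tariffs with zero regret.

**Remark 1.** A buyer spends at most $\|\nabla\Psi(x-x^0)\|^2/(2\lambda)\le w_+^2/(2\lambda)$ on manipulation, and his price lies in $(0,h(\bar\sigma)]$. The tariffs may therefore be truncated to $[0,\,h(\bar\sigma)+w_+^2/(2\lambda)+1]$ without changing any report or price.

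## 4 Strategic Pricing with Unknown Cost Function

### 4.1 Estimation of the Response Curve

Fix an admissible design. In each of $n$ periods, draw $\xi_t$ independently and uniformly from $[-L,L]$, publish $P_{\xi_t}$, and record $W_t$.

By Theorem 1, $W_t>w$ exactly when $S_t>r_{\xi_t}(w)+N_e(w)$. One report therefore answers a threshold question about $S_t$ for every $w$ at once. At $w=w_\circ$ the threshold is $\xi_t$, which the seller knows. She can locate $N_e(w)$ by matching the answers at $w$ with those at $w_\circ$.

Let $\dot r_t(w)\in[1/2,2]$ be the upper derivative of $\xi\mapsto r_\xi(w)$ at $\xi_t$. Define
$$\hat A_+(w)=\frac{2L}n\sum_{t=1}^n\dot r_t(w)\,\mathbb I(W_t>w),\qquad\hat G_+(u)=\frac{2L}n\sum_{t=1}^n\mathbb I(W_t>w_\circ,\ \xi_t>u).$$
Define $\hat A_-$ and $\hat G_-$ by reversing all three inequalities. We estimate the offset by $\tilde\zeta=\hat G_+(-L)-L$. We estimate the curve by a minimizer $\tilde N$ over $N\in\mathcal N$ of
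$$\int_{w_\circ}^{w_+}\Big[\sqrt{\hat A_+(w)}-\sqrt{\hat G_+(r_{-L}(w)+N(w))}\Big]^2dw+\int_{w_-}^{w_\circ}\Big[\sqrt{\hat A_-(w)}-\sqrt{\hat G_-(r_{L}(w)+N(w))}\Big]^2dw.\tag{6}$$
The class $\mathcal N$ is compact in the uniform norm. The criterion is continuous on it by dominated convergence, because $\hat G_\pm$ are step functions and their arguments increase strictly in $w$. A measurable minimizer therefore exists.

### 4.2 Pricing Policy

The policy also has to learn $\theta_0$, which involves the coordinates of $X_t$ orthogonal to $e$. It is enough to recover these to a fixed accuracy. A constant number of linear tariffs per episode does this.

Put $B=g(Q(1+\bar\sigma))+1+Q(1+\bar\sigma+L)$, and let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[-B,B]$. Set
$$\gamma=\frac1{f_+(1+R^2)},\qquad\kappa=\frac{\gamma f_-\nu}2,\qquad M=\lceil\bar\sigma/\kappa\rceil .$$

**Algorithm 1 (Strategic Pricing with Price-Neutral Experiments).** Start with $\theta_1=0$, $\tilde c_1=0$ and any $\hat N_1\in\mathcal N$. In episode $k=1,2,\dots$, do the following.

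1. **Target.** Let $n_k=\lceil(1+\kappa)^k\rceil$ and write $\theta_k=(a_k,b_k)$. Let $e_k=b_k/\|b_k\|$, or a fixed unit vector if $b_k=0$. Put
$$h_k(\sigma)=g(a_k+\|b_k\|\sigma)+\frac1{n_k(1+\exp(-\sigma))}.$$

2. **Probing phase.** Take $2M+1$ equally spaced slopes from $w_-$ to $w_+$. For each such $w$, publish $P(x)=w\,e_k^\top x+w_+(R+w_+/\lambda)$ for $M^3$ periods. For $w\in J$, let $\hat x_k(w)$ be the average report at the nearest of these slopes.

3. **Design.** Let $c_k$ be the projection of $\tilde c_k$ onto $[e_k^\top\hat x_k(w_\circ)-R,\ e_k^\top\hat x_k(w_\circ)+R]$. Put $\mathcal D_k=(e_k,c_k,h_k,\hat N_k)$.

4. **Pricing phase.** For $2n_k$ periods, draw $\xi_t$ uniformly from $[-L,L]$ and publish the tariff $P_{\xi_t}$ of $\mathcal D_k$.

5. **Response update.** Compute $\tilde\zeta_k$ and $\tilde N_k$ from the first $n_k$ pricing periods, as in Section 4.1. Put $\hat N_{k+1}=\tilde N_k$ and $\tilde c_{k+1}=c_k+\tilde\zeta_k$.

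6. **Valuation update.** For each of the last $n_k$ pricing periods, put
$$Z_t=(1,\ x_t-\hat x_k(W_t)),\qquad\hat s_t=e_k^\top x_t-c_k+\tilde N_k(W_t)-\tilde\zeta_k .$$
Let $U_k$ be the average of $Z_t[y_t-1+F(p_t-a_k-\|b_k\|\hat s_t)]$ over these periods. Let $\theta_{k+1}$ be the projection of $\theta_k+\gamma U_k$ onto $\{\|\theta\|\le Q\}$.

The second term of $h_k$ only makes it strictly increasing. The policy does not need to know $T$. Every tariff has slope at least $w_->0$, so no buyer ever reports truthfully.

## 5 Regret Analysis

### 5.1 Estimation Error

For an admissible design $\mathcal D$ and a function $\psi$ on $J$, let $\|\psi\|_{\mathcal D}=\|\psi(W)\|_{L^2}$, where $W$ is the slope of a fresh buyer under a uniform $\xi$. By (5), this is the norm that governs the pricing error.

**Lemma 2.** Under Assumptions 1 and 2, for every admissible design,
$$\mathbb E(\tilde\zeta-\zeta)^2+\mathbb E\|\tilde N-N_e\|_{\mathcal D}^2\le C/n .$$

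The bound holds however poor the curve $\hat N$ in the design is. It measures the error under the old design, whereas the seller will incur it under the next one. The following deterministic inequality connects the two.

**Lemma 3.** Let Assumptions 1 and 2 hold. Let $\mathcal D=(e,c,h,\hat N)$ and $\mathcal D'=(e',c',h',\hat N')$ be admissible, with offsets $\zeta$ and $\zeta'$. Put
$$\eta=\|e-e'\|+|\zeta-\zeta'|+\sup_{|\sigma|\le\bar\sigma}|h(\sigma)-h'(\sigma)|.$$
Then
$$\|\hat N'-N_{e'}\|_{\mathcal D'}\le\tfrac13\|\hat N-N_e\|_{\mathcal D}+\tfrac43\|\hat N'-N_e\|_{\mathcal D}+C\eta .$$

Primes in this lemma and its proof label the second design and are not derivatives. The factor $1/3$ is the reason for the slope floor $w_-$. On a steep tariff, a small move of the position $r_\xi(w)$ corrects a price, and so buyers stay close to the slopes already observed.

### 5.2 Regret Bounds

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 satisfies $\mathrm{Regret}(T)\le C\log T$ for all $T\ge2$.

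The constant is uniform over all costs, feature distributions and parameters that satisfy the assumptions. The dimension enters only through the constants in those assumptions, which force $\nu\le R^2/d$. We have not optimized this dependence. Each episode loses a constant amount in the probing phase and $O(1/n_k)$ in each of its $2n_k$ pricing periods.

**Theorem 3.** Let $F$ be the logistic distribution. Fix a cost and a feature distribution that satisfy Assumptions 1 and 2, and fix $\beta_0$ with $\|\beta_0\|\le Q/2$. For every policy and every $T\ge2$, some $a_0\in[-Q/2,Q/2]$ gives $\mathrm{Regret}(T)\ge(\log T)/C$.

The lower bound holds even for a seller who knows the cost and sees the true features. Manipulation under an unknown nonparametric cost therefore changes the minimax regret by at most a factor independent of $T$.

---

# Supplementary Materials

Section S.1 proves the lower bound and Section S.2 lists open questions. Section S.3 proves Lemma 1 and Theorem 1. Section S.4 proves Lemmas 2 and 3 and Theorem 2. Section S.5 contains two technical lemmas.

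## S.1 Minimax Lower Bound

We prove Theorem 3 by the standard argument of Broder and Rusmevichientong (2012).

Condition on all true features and on the seller's internal randomness. Each report is determined by the tariff and the true features, so $p_t$ is a function of $y_1,\dots,y_{t-1}$. Let $\hat a_t\in[-Q/2,Q/2]$ make $g(\hat a_t+\beta_0^\top X_t)$ as close as possible to $p_t$. This price lies between $p_t$ and $p_t^*$. By Lemma S1, the regret in period $t$ is therefore at least $(\hat a_t-a_0)^2/C$.

The likelihood of $y_1,\dots,y_{t-1}$ is positive and smooth in $a_0$. Its score is a sum of martingale differences with conditional variances $f^2/[F(1-F)]\le1/4$. The Fisher information is thus at most $(t-1)/4$.

Give $a_0$ the prior density $(2/Q)\cos^2(\pi a/Q)$ on $[-Q/2,Q/2]$, whose information is $4\pi^2/Q^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the prior information and the average Fisher information. Hence
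$$\mathbb E(\hat a_t-a_0)^2\ge\big[(t-1)/4+4\pi^2/Q^2\big]^{-1}.$$
Summing over $t$ shows that the prior average of the regret is at least $(\log T)/C$. ∎

## S.2 Future Directions

Our proof uses steep tariffs, and we do not know whether logarithmic regret is possible with tariffs no steeper than the clairvoyant rule. That question matters if buyers can walk away before manipulating. We also rely on i.i.d. features, exact best responses and a cost common to all buyers. Finally, we have not studied how to minimize (6) efficiently.

## S.3 Proofs for Price-Neutral Tariffs

### S.3.1 Proof of Lemma 1

For a continuous function $\psi$ on $J$, put
$$\mathcal K\psi(w)=\frac{\psi(w)}w-\frac{\psi(w_\circ)}{w_\circ}+\int_{w_\circ}^w\frac{\psi(\omega)}{\omega^2}\,d\omega.\tag{S1}$$
Since $1/w+1/w_\circ+|1/w-1/w_\circ|\le2/w_-$, we have $\|\mathcal K\psi\|_\infty\le2\|\psi\|_\infty/w_-$. If $\psi$ is nondecreasing, integration by parts gives $\mathcal K\psi(w)=\int_{w_\circ}^w\omega^{-1}d\psi(\omega)$, which is nondecreasing.

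The map $r\mapsto\xi+\mathcal K[h(r+\hat N)]$ therefore preserves the closed set of continuous nondecreasing functions. It is a contraction with factor $2\ell/w_-\le1/6$, and its unique fixed point is $r_\xi$.

Let $\Delta r$, $\Delta\hat N$ and $\Delta h$ be the increments of $r_\xi$, $\hat N$ and $h(r_\xi+\hat N)$ over a subinterval of $J$ of length $\Delta w>0$. We have $\Delta h>0$ because $h$ and $\hat N$ increase strictly. By (3),
$$\Delta h/w_+\le\Delta r\le\Delta h/w_-\le(\Delta r+\Delta\hat N)/12 .$$
Hence $0<\Delta r\le\Delta\hat N\le\Delta w/\lambda$.

For $\xi_1<\xi_2$, the contraction bound gives
$$\|r_{\xi_2}-r_{\xi_1}-(\xi_2-\xi_1)\|_\infty\le\tfrac16\|r_{\xi_2}-r_{\xi_1}\|_\infty .$$
The left side is then at most $(\xi_2-\xi_1)/5$, which gives the slopes in $\xi$. ∎

### S.3.2 Proof of Theorem 1

Write $\tau_\xi=r_\xi+N_e$. Lemma 1, the bound $\|X\|\le R$ and admissibility give
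$$\tau_\xi(w_\circ)=\xi,\qquad|S|\le L,\qquad\tau_\xi(w)\text{ has slopes in }[1/\Lambda,2/\lambda]\text{ in }w\text{ and in }[1/2,2]\text{ in }\xi.\tag{S2}$$

(i) By (S2), $\tau_\xi(w_+)\ge\xi+2L\ge L$ and $\tau_\xi(w_-)\le\xi-2L\le-L$. So $\tau_\xi(W)=S$ has exactly one solution. Let $x=x^0-D(We)=X+\bar x_e(W)$. Then
$$e^\top x-c=S-N_e(W)=r_\xi(W).$$
Thus $\nabla P_\xi(x)=We$, and $x$ satisfies (2).

(ii) Substituting $u=r_\xi(\omega)$ in (4) and using (3),
$$P_\xi(x)=h(\xi)+\int_{w_\circ}^W\omega\,dr_\xi(\omega)=h\big(r_\xi(W)+\hat N(W)\big).$$
Now use $r_\xi(W)=S-N_e(W)$.

(iii) Fix $X$. By (S2), the map $\xi\mapsto W$ is strictly decreasing, and $|\Delta\xi/\Delta W|\in[1/(2\Lambda),4/\lambda]$. Its image is $I(X)$, and $\xi=S$ gives $W=w_\circ$. Multiplying the bounds on $|\Delta\xi/\Delta W|$ by the density $1/(2L)$ of $\xi$ proves the claim. ∎

## S.4 Proofs under Unknown Cost Function

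### S.4.1 Proof of Lemma 2

The two integrals in (6) are minimized separately, since any two admissible halves of a curve join at $N(w_\circ)=0$. We treat $J_+=[w_\circ,w_+]$. The argument for the other half is the same after reversing the signs of $w-w_\circ$, $\xi$, $S$, $r$ and $N$.

Put
$$G(u)=\mathbb E(S-u)_+,\qquad H(u)=\mathbb P(S\ge u),\qquad\tau=r_{-L}+N_e,\qquad\tilde\tau=r_{-L}+\tilde N .$$
Let $\Delta=\tilde N-N_e=\tilde\tau-\tau$. Both $\tau$ and $\tilde\tau$ equal $-L$ at $w_\circ$ and have slopes in $[1/\Lambda,2/\lambda]$.

**Step 1: means and variances.** We have $W>w_\circ$ exactly when $S>\xi$. So for $u\in[-L,L]$,
$$\mathbb E\hat G_+(u)=\mathbb E\int_u^L\mathbb I(S>\xi)\,d\xi=G(u).$$
For $u\ge L$, both $\hat G_+$ and $G$ vanish. In particular, $\mathbb E\tilde\zeta=\mathbb ES=\zeta$ and $\mathrm{Var}(\tilde\zeta)\le L^2/n$.

For $w\in J_+$, make the bi-Lipschitz change of variables $u=\tau_\xi(w)$. Since $\tau_L(w)\ge L\ge S$,
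$$\mathbb E\hat A_+(w)=\mathbb E\int_{\tau_{-L}(w)}^{\tau_L(w)}\mathbb I(S>u)\,du=G(\tau(w)).$$

Each of these statistics is an average $Y$ of $n$ i.i.d. variables in $[0,4L]$. If its mean $m$ is positive, then
$$\mathbb E(\sqrt Y-\sqrt m)^2\le\mathrm{Var}(Y)/m\le4L/n .$$
If $m=0$, then $Y=0$ almost surely. Hence the quantities
$$\varepsilon_1^2=\int_{J_+}\Big(\sqrt{\hat A_+}-\sqrt{G\circ\tau}\Big)^2dw,\qquad\varepsilon_2^2=\int_{-L}^L\Big(\sqrt{\hat G_+}-\sqrt G\Big)^2du$$
have expectations at most $C/n$.

**Step 2: the fit.** In this step all norms are those of $L^2(J_+,dw)$. A change of variables shows that $(\sqrt{\hat G_+}-\sqrt G)\circ\tau$ and $(\sqrt{\hat G_+}-\sqrt G)\circ\tilde\tau$ have norm at most $\sqrt\Lambda\,\varepsilon_2$. By the minimality of $\tilde N$,
$$\Big\|\sqrt{\hat A_+}-\sqrt{\hat G_+\circ\tilde\tau}\Big\|\le\Big\|\sqrt{\hat A_+}-\sqrt{\hat G_+\circ\tau}\Big\|\le\varepsilon_1+\sqrt\Lambda\,\varepsilon_2 .$$
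The triangle inequality now gives
$$\big\|\sqrt{G\circ\tilde\tau}-\sqrt{G\circ\tau}\big\|\le2(\varepsilon_1+\sqrt\Lambda\,\varepsilon_2).\tag{S3}$$

**Step 3: inverting $\sqrt G$.** The function $G$ is Lipschitz, with $G'=-H$ almost everywhere. Also $G(u)\le2LH(u)$ for $u\ge-L$. So at almost every $u\ge-L$ with $G(u)>0$,
$$-(\sqrt G)'=\frac H{2\sqrt G}\ge\sqrt{\frac H{8L}} .$$
Let $-L\le u_1<u_2$ with $H(u_2)>0$. Then $G>0$ on $[u_1,u_2)$. Since $H$ is nonincreasing, integration yields
$$\big(\sqrt{G(u_1)}-\sqrt{G(u_2)}\big)^2\ge(u_2-u_1)^2H(u_2)/(8L).$$
This also holds trivially when $H(u_2)=0$. With $\tau^*=\max(\tau,\tilde\tau)$, inequality (S3) therefore gives
$$\int_{J_+}\Delta^2\,H(\tau^*)\,dw\le C(\varepsilon_1^2+\varepsilon_2^2).\tag{S4}$$

**Step 4: correcting the weight.** We need the weight $H(\tau)$, which can be much larger than $H(\tau^*)$ near an atom or in the tail. The function $\tau^*$ has slopes in $[1/\Lambda,2/\lambda]$, dominates $\tau$, and agrees with it at $w_\circ$. So $j=(\tau^*)^{-1}\circ\tau$ maps $J_+$ into itself, satisfies $j(w)\le w$, and has slopes at least $\lambda/(2\Lambda)$. Moreover,
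$$\frac{w-j(w)}\Lambda\le\tau(w)-\tau(j(w))=\tau^*(j(w))-\tau(j(w))\le|\Delta(j(w))| .$$
A difference of two members of $\mathcal N$ is $1/\lambda$-Lipschitz. Hence $|\Delta(w)|\le(1+\Lambda/\lambda)|\Delta(j(w))|$. Using $\tau=\tau^*\circ j$ and changing variables,
$$\int_{J_+}\Delta^2H(\tau)\,dw\le\Big(1+\frac\Lambda\lambda\Big)^2\,\frac{2\Lambda}\lambda\int_{J_+}\Delta^2H(\tau^*)\,dw.\tag{S5}$$

By Theorem 1(iii), the density of $W$ at $w\in J_+$ is at most $2H(\tau(w))/(\lambda L)$. Combining this with (S4) and (S5), and taking expectations, proves the lemma. ∎

### S.4.2 Proof of Lemma 3

**Step 1: the tariffs move little.** Put
$$\delta(w)=\sup_\xi|r_\xi(w)-r'_\xi(w)|,\qquad\psi=\ell\delta+\ell|\hat N-\hat N'|+\eta .$$
Both functions are continuous by Lemma 1. For every $\xi$, the difference $|h(r_\xi+\hat N)-h'(r_\xi'+\hat N')|$ is at most $\psi$ on $J$. At $w_\circ$ it equals $|h(\xi)-h'(\xi)|\le\eta$. Subtracting the two fixed point equations and using (S1),
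$$\delta(w)\le\frac{\psi(w)+\eta}{w_-}+\frac1{w_-^2}\Big|\int_{w_\circ}^w\psi(\omega)\,d\omega\Big| .$$

Let $W$ be the slope under $\mathcal D$. The interval $I(X)$ contains both $w_\circ$ and $W$, so Theorem 1(iii) gives
$$\Big|\int_{w_\circ}^W\psi(\omega)\,d\omega\Big|\le|J|\,\mathbb E[\psi(W)\mid X]\le w_-\,\mathbb E[\psi(W)\mid X].$$
Since $\eta\le\psi$, Jensen's inequality and the choice of $w_-$ give
$$\|\delta\|_{\mathcal D}\le\frac3{w_-}\|\psi\|_{\mathcal D}\le\frac\lambda{4\Lambda}\big(\|\delta\|_{\mathcal D}+\|\hat N-\hat N'\|_{\mathcal D}+\eta\big).$$
As $\lambda\le\Lambda$, it follows that
$$\|\delta\|_{\mathcal D}\le\frac\lambda{3\Lambda}\big(\|\hat N-\hat N'\|_{\mathcal D}+\eta\big).\tag{S6}$$

**Step 2: the buyers move little.** By (1), $|e^\top D(we)-e'^\top D(we')|\le2w_+\|e-e'\|/\lambda$ on $J$. Hence
$$|c_e-c_{e'}|+\|N_e-N_{e'}\|_\infty\le C\|e-e'\|.\tag{S7}$$

Let $W$ and $W'$ be the slopes chosen by the same buyer, with the same $\xi$, under the two designs. They satisfy $\tau_\xi(W)=S$ and $\tau'_\xi(W')=S'$, where $|S-S'|\le C\eta$. By (S2) and (S7),
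$$\frac{|W'-W|}\Lambda\le|\tau'_\xi(W')-\tau'_\xi(W)|=|S'-S+\tau_\xi(W)-\tau_\xi'(W)|\le\delta(W)+C\eta .$$
The function $\hat N'-N_{e'}$ is $1/\lambda$-Lipschitz. Using (S7) again,
$$|(\hat N'-N_{e'})(W')|\le|(\hat N'-N_e)(W)|+\frac\Lambda\lambda\,\delta(W)+C\eta .$$
Take $L^2$ norms, apply (S6), and use $\|\hat N-\hat N'\|_{\mathcal D}\le\|\hat N-N_e\|_{\mathcal D}+\|\hat N'-N_e\|_{\mathcal D}$. ∎

### S.4.3 Proof of Theorem 2

**Step 1: the probes.** By (2), a probe at slope $w$ returns $X_t+\bar x_{e_k}(w)$. The interval in step 3 of Algorithm 1 therefore contains $c_{e_k}$, and the offset $\zeta_k=c_{e_k}-c_k$ satisfies $|\zeta_k|\le2R$. By Lemma S1, $h_k$ is positive, strictly increasing and $\ell$-Lipschitz. Thus every $\mathcal D_k$ is admissible, and Lemma 2 applies conditionally on the history before the pricing phase.

Let $\chi_k=\sup_{w\in J}\|\hat x_k(w)-\bar x_{e_k}(w)\|$. Every $w\in J$ is within $|J|/(4M)$ of a probed slope, and $\bar x_{e_k}$ is $1/\lambda$-Lipschitz. Hence $\chi_k\le\bar\sigma$ always. Given the history before episode $k$, the conditional expectation of $\chi_k^2$ is at most
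$$\frac{2(2M+1)R^2}{M^3}+\frac{|J|^2}{8\lambda^2M^2}\le\frac{\bar\sigma^2}{M^2}\le\kappa^2.\tag{S8}$$

**Step 2: the valuation parameter.** Let $\mathcal F_k$ be the history through the first half of the $k$-th pricing phase. Given $\mathcal F_k$, the periods of the second half are i.i.d. For such a period, Theorem 1(i) gives
$$\|Z_t-\mathbf X_t\|\le\chi_k,\qquad\hat s_t-e_k^\top X_t=\zeta_k-\tilde\zeta_k+(\tilde N_k-N_{e_k})(W_t).\tag{S9}$$

Put $m_t=\theta_0^\top\mathbf X_t$ and $\hat m_t=a_k+\|b_k\|\hat s_t$. We have $0<p_t\le h_k(\bar\sigma)$ and $|\hat s_t|\le\bar\sigma+L$, so $p_t-m_t$ and $p_t-\hat m_t$ lie in $[-B,B]$. Given $\mathcal F_k$, $X_t$ and $\xi_t$, the residual $y_t-1+F(p_t-\hat m_t)$ has mean
$$F(p_t-\hat m_t)-F(p_t-m_t)=-\bar f_t\big[(\theta_k-\theta_0)^\top\mathbf X_t+\|b_k\|(\hat s_t-e_k^\top X_t)\big].$$
Here $\bar f_t\in[f_-,f_+]$ is the average of $f$ between the two arguments.

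Let $V_k=\mathbb E[\bar f_t\mathbf X_t\mathbf X_t^\top\mid\mathcal F_k]$. Since $\mathbb EX_t=0$, Assumption 2 gives $f_-\nu I\preceq V_k\preceq f_+(1+R^2)I$. Thus $\|I-\gamma V_k\|\le1-2\kappa$. From (S9) and $\gamma f_+\|\mathbf X_t\|\le1$,
$$\gamma\big\|\mathbb E[U_k\mid\mathcal F_k]+V_k(\theta_k-\theta_0)\big\|\le\chi_k\|\theta_k-\theta_0\|+C\big(|\tilde\zeta_k-\zeta_k|+\|\tilde N_k-N_{e_k}\|_{\mathcal D_k}\big).$$
The summands of $U_k$ are bounded, so $\|U_k-\mathbb E[U_k\mid\mathcal F_k]\|_{L^2}\le Cn_k^{-1/2}$.

The projection in step 6 of Algorithm 1 does not increase the distance to $\theta_0$, and $\theta_k$ is determined before the probes of episode $k$. Minkowski's inequality, (S8) and Lemma 2 therefore give
$$\|\theta_{k+1}-\theta_0\|_{L^2}\le(1-2\kappa+\kappa)\|\theta_k-\theta_0\|_{L^2}+Cn_k^{-1/2}.$$
By Lemma S2,
$$\|\theta_k-\theta_0\|_{L^2}\le Cn_k^{-1/2}.\tag{S10}$$

**Step 3: the offset and the response curve.** Assume in this step that $\beta_0\ne0$. Put $\alpha_k=n_k^{-1/2}/\|\beta_0\|$, so that $n_k^{-1/2}\le Q\alpha_k$. We have
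$$\big\|e_k-\beta_0/\|\beta_0\|\big\|\le2\|b_k-\beta_0\|/\|\beta_0\|,$$
also when $b_k=0$. So (S10) gives $\|e_{k+1}-e_k\|_{L^2}\le C\alpha_k$.

The number $c_{k+1}$ is the projection of $c_k+\tilde\zeta_k$ onto an interval that contains $c_{e_{k+1}}$. Hence
$$|\zeta_{k+1}|\le|c_{e_{k+1}}-c_{e_k}|+|\zeta_k-\tilde\zeta_k| .$$
By (S7), Lemma 2 and $|\zeta_1|\le2R$, we obtain $\|\zeta_k\|_{L^2}\le C\alpha_k$ for every $k$.

On $[-\bar\sigma,\bar\sigma]$ we have $|h_{k+1}-h_k|\le C\|\theta_{k+1}-\theta_k\|+1/n_k$. The quantity $\eta$ of Lemma 3 for the pair $(\mathcal D_k,\mathcal D_{k+1})$ therefore has $L^2$ norm at most $C\alpha_k$.

Let $E_k=(\mathbb E\|\hat N_k-N_{e_k}\|_{\mathcal D_k}^2)^{1/2}$. Since $\hat N_{k+1}=\tilde N_k$, Lemmas 2 and 3 give
$$E_{k+1}\le E_k/3+C\alpha_k .$$
As $E_1\le C$, Lemma S2 yields $E_k\le C\alpha_k$.

**Step 4: the regret.** For a pricing period $t$ of episode $k$, put $\epsilon_t=\zeta_k+(\hat N_k-N_{e_k})(W_t)$. Then $|\epsilon_t|\le C$. Step 3 gives
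$$\|\beta_0\|\,\|\epsilon_t\|_{L^2}\le Cn_k^{-1/2},$$
and this is trivially true when $\beta_0=0$. By (5) and the Lipschitz property of $g$,
$$|p_t-p_t^*|\le|(\theta_k-\theta_0)^\top\mathbf X_t|+\|b_k\||\epsilon_t|+\frac1{n_k}\le C\|\theta_k-\theta_0\|+\|\beta_0\||\epsilon_t|+\frac1{n_k}.$$
With (S10), this gives $\mathbb E(p_t-p_t^*)^2\le C/n_k$. By Lemma S1, the $2n_k$ pricing periods have total regret at most $C$.

In a probing period, $\|x_t\|\le R/2+w_+/\lambda$. The price is therefore nonnegative, and the regret is at most $p_t^*\le C$. There are $(2M+1)M^3\le C$ such periods in an episode.

Each episode thus has regret at most $C$. Since $n_k\ge(1+\kappa)^k$, at most $C\log T$ episodes begin by period $T$. ∎

## S.5 Technical Lemmas

**Lemma S1.** Under Assumption 3, $\mathrm{rev}(\cdot,m)$ increases up to $g(m)$ and decreases afterwards. The function $g$ is positive, nondecreasing and $1$-Lipschitz. For $p$ and $m$ in a bounded set, $\mathrm{rev}(g(m),m)-\mathrm{rev}(p,m)$ lies between two positive multiples of $(p-g(m))^2$. For logistic $F$, the derivative $g'$ is bounded away from zero on bounded sets.

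*Proof.* The function $\rho=(1-F)/f$ is positive and continuously differentiable, and it is nonincreasing by log-concavity. We have
$$\partial_p\,\mathrm{rev}(p,m)=f(p-m)\,[\rho(p-m)-p].$$
The bracket is positive at $p=0$, and its derivative in $p$ is at most $-1$. It therefore has a unique zero $g(m)>0$. On bounded sets, $|\partial_p\,\mathrm{rev}|$ lies between two positive multiples of $|p-g(m)|$, and integration gives the quadratic bounds.

Implicit differentiation gives $g'=-\rho'/(1-\rho')\in[0,1)$, where $\rho'$ is evaluated at $g(m)-m$. For logistic $F$, $\rho'(z)=-\exp(-z)<0$. ∎

**Lemma S2.** Let $q\in\{1-\kappa,\,1/3\}$ and $A\ge0$. If nonnegative numbers satisfy $u_{k+1}\le qu_k+An_k^{-1/2}$ for all $k\ge1$, then $u_k\le C(u_1+A)n_k^{-1/2}$.

*Proof.* Since $0<\kappa\le1/2$, we have $q_*:=q\sqrt{1+\kappa}<1$. The numbers $u_k^*=(1+\kappa)^{k/2}u_k$ satisfy $u^*_{k+1}\le q_*u_k^*+2A$. Hence $u_k^*\le u_1^*+2A/(1-q_*)$. Finally, $n_k\le2(1+\kappa)^k$. ∎
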